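# Optimal Sample Size for Change Detection using a Random Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A crawler that cannot revisit every page may sample each Web site and spend its remaining budget on the sites with the most changed samples. Cho and Ntoulas gave an approximate formula for the best sample size under this greedy policy, with a heuristic derivation. In this paper we give a short rigorous proof that determines this size asymptotically. We use their model: a continuum of sites with $N$ pages each, binomial samples, and a budget covering a fixed fraction $r\in(0,1)$ of the pages. We assume that the density of change rates is continuous and positive at the download threshold, and we let $N\to\infty$. The proof treats the greedy policy as an oracle with a random threshold, which reduces the problem to one variance. The result implies the Cho–Ntoulas formula up to a constant factor that depends on the density and on $r$. It also corrects their constant, which is too small by a factor of $\sqrt3$ when change rates are uniform.

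## 1 Introduction

Search engines and Web archives keep copies of pages that change without notice. To find a change they must fetch the page again, and their bandwidth covers only part of the collection. Cho and Ntoulas [2] proposed fetching a few pages from every site first, and then downloading the sites that look most active.

How many pages should we sample? A small sample ranks the sites badly, and a large one spends the budget on sites that we will reject. The main analytical result of [2], its Theorem 2, puts the optimum at approximately

$$s_{\rm CN}=\sqrt{\frac{Nr\,f(\rho_t)}{6(\bar\rho_r-\bar\rho)}}.\tag{1}$$

(Table 1 lists the notation.) The derivation replaces the download probability by a linear ramp, tunes the ramp to a 95% level through a normal approximation, and integrates. The errors of these steps are not bounded.

Our main idea is to move the sampling noise from the sites to the threshold. Comparing a noisy count with a fixed cutoff is *exactly* the same as comparing the true change rate with a random threshold. The cost of misranking is then governed by the variance of that threshold, so we need no ramp, tuning parameter or normal approximation. Beyond basic probability, we use only Hoeffding's inequality and the mean and variance of a uniform order statistic.

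Reference [2] does not define "approximately," and the meaning matters. If it means that the optimum divided by (1) tends to 1, the statement is false. We prove the correct statement of that precision, in the model of [2] and for a density that is continuous and positive at the threshold. Formula (1) then follows up to an explicit constant factor. The paper is organized as follows:

- In Section 2, we state the model and the evaluation metric.
- In Section 3, we give the optimal sample size and compare it with (1). The complete proof is in the appendix.
- In Section 4, we solve the uniform case exactly, which shows why the constant has to change.

## 2 Framework

Every site has $N$ pages and a change rate $\rho\in[0,1]$. As in [2], we describe the sites by a density $f$ of $\rho$ values. That is, we treat them as a continuum and count pages *per site*. We may fetch $Nr$ pages per site in a download cycle, where $0<r<1$. A sample costs as much as a download and is not fetched twice.

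We also adopt the two conventions used in the derivation of (1). Given $\rho$, the number $X$ of changed pages among $s$ samples is binomial with parameters $s$ and $\rho$. Downloading the rest of the site is expected to reveal $(N-s)\rho$ further changes. A remark in the appendix covers sampling without replacement from a fixed set of changed pages.

| Notation | Meaning |
|---|---|
| $N$ | Pages in each site |
| $r$ | Budget, as a fraction of all pages |
| $s$ | Sample size, an integer with $0\le s\le Nr$ |
| $f$ | Density of the change rate $\rho$ |
| $\rho_t$ | Threshold, defined by $\Pr\{\rho>\rho_t\}=r$ |
| $\bar\rho$ | Mean of $\rho$ |
| $\bar\rho_r$ | Mean of $\rho$ given $\rho>\rho_t$ |

Table 1: Notation, following [2].

### 2.1 Download policies

1. *Oracle*: It knows every $\rho$, takes no samples, and downloads the sites with $\rho>\rho_t$.
2. *Greedy*: It samples $s$ pages from every site. It then downloads sites in decreasing order of $X$, breaking ties at random, until the budget is spent.

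After sampling, the greedy policy can afford a fraction

$$q=\frac{Nr-s}{N-s}$$

of the sites. Its cutoff is therefore an integer $k\in\{0,\dots,s\}$ with

$$\Pr\{X>k\}\le q\le\Pr\{X\ge k\}.\tag{2}$$

It downloads a site when $X\ge K$, where an independent coin sets $K$ to $k$ or $k+1$ so that $\Pr\{X\ge K\}=q$.

### 2.2 Evaluation metric

The *ChangeRatio* of a policy is the expected fraction of fetched pages that have changed. The oracle attains $\bar\rho_r$. We define the *loss* of the greedy policy as

$$\Lambda(s)=Nr\,\bigl(\bar\rho_r-\mathit{ChangeRatio}(s)\bigr),$$

the number of changes per site by which it trails the oracle. A sample size is *optimal* if it maximizes *ChangeRatio*, or equivalently minimizes $\Lambda$.

## 3 Optimal sample size

### 3.1 The sharp formula

The answer depends on two constants:

$$a=\mathrm E\max(\rho_t-\rho,0)=r\bar\rho_r+(1-r)\rho_t-\bar\rho,\qquad b=\tfrac12 f(\rho_t)\,\rho_t(1-\rho_t).$$

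**Theorem 1 (Optimal sample size)** *In the model of Section 2, fix $r\in(0,1)$ and a density $f$ that is continuous and positive at $\rho_t$. As $N\to\infty$, every optimal sample size $s^*$ satisfies $s^*/s_0\to1$, where*

$$s_0=\sqrt{\frac{Nb}{a}}=\sqrt{\frac{N f(\rho_t)\,\rho_t(1-\rho_t)}{2\,\bigl(r\bar\rho_r+(1-r)\rho_t-\bar\rho\bigr)}}.$$

*Moreover, if $s/s_0\to c\in(0,\infty)$, then $\Lambda(s)=(c+1/c+o(1))\sqrt{abN}$.* □

**Proof** See Appendix A. ■

We can read the theorem as a balance of two costs. Each sample costs $a$, because a page fetched from a site below the threshold displaces a page worth $\rho_t$. Misranking costs about $Nb/s$. The reason is that moving the threshold by $d$ affects a fraction of about $f(\rho_t)|d|$ of the sites, which lose about $|d|/2$ per page on average, and the mean of $d^2$ is about $\rho_t(1-\rho_t)/s$. The sum $as+Nb/s$ is smallest at $s_0$.

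### 3.2 The Cho–Ntoulas formula

**Corollary 1** *Under the assumptions of Theorem 1,*

$$\frac{s^*}{s_{\rm CN}}\to\gamma=\sqrt{\frac{3\rho_t(1-\rho_t)(\bar\rho_r-\bar\rho)}{r\,a}}\in(0,\infty).$$

*The loss at $\lceil s_{\rm CN}\rceil$ is $(\gamma+1/\gamma)/2+o(1)$ times the minimum loss, and the ChangeRatio there is within $O(N^{-1/2})$ of the optimum.* □

**Proof** We have $s_0/s_{\rm CN}=\gamma$. Apply Theorem 1 with $c=1/\gamma$ and with $c=1$, and divide the losses by $Nr$ for the last claim. ■

Thus (1) has the right order of growth and a nearly optimal *ChangeRatio*, but it is asymptotically exact only when $\gamma=1$.

The random threshold also explains the number 6 in (1). The ramp of [2] is the distribution function of a threshold that is uniform on $\rho_t\pm1/\sqrt s$. This threshold has variance $1/(3s)$, which gives a misranking cost of $f(\rho_t)/(6s)$ per page. The true variance is asymptotically $\rho_t(1-\rho_t)/s$. The rest of the discrepancy lies in the accounting of the budget: formula (1) has the factor $r/(\bar\rho_r-\bar\rho)$ where Theorem 1 has $1/a$.

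## 4 An exactly solvable example

**Example 1** Let $\rho$ be uniform on $[0,1]$. Then $\rho_t=1-r$, $\bar\rho_r-\bar\rho=(1-r)/2$, $a=(1-r)^2/2$ and $b=r(1-r)/2$. Therefore

$$s_0=\sqrt{\frac{Nr}{1-r}},\qquad s_{\rm CN}=\sqrt{\frac{Nr}{3(1-r)}},$$

and $\gamma=\sqrt3$ for every $r$.

We can check this without taking limits. Here $X$ is uniform on $\{0,\dots,s\}$ and $\mathrm E[\rho\mid X]=(X+1)/(s+2)$. Summing over the counts that the greedy policy accepts gives

$$\Lambda(s)=\frac{(1-r)^2}{2}\,s+\frac{N-s}{2}\left[(r-q)^2+\frac{q(1-q)}{s+2}+\frac{\theta(1-\theta)}{(s+1)(s+2)}\right],$$

where $\theta$ is the fractional part of $q(s+1)$. Table 2 evaluates the loss at both recommended sizes. □

| Sample size | Exact loss | $as+Nb/s$ |
|---|---|---|
| $\lceil s_{\rm CN}\rceil=58$ | 28.3 | 28.8 |
| $s_0=100$ | 24.8 | 25.0 |

Table 2: Uniform change rates with $N=10{,}000$ and $r=1/2$.

## 5 Related work

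The problem, the greedy policy, the comparison with an oracle and the square-root prediction are due to Cho and Ntoulas [2]. We know of no earlier rigorous proof of their sample-size theorem.

Square-root sample sizes are classical in Bayesian acceptance sampling; see Guthrie and Johns [4] and Hald [5, 6]. Two of our ingredients are familiar from that literature. One is splitting the loss into a sampling cost and a decision cost. The other is reading a binomial acceptance probability as a beta distribution function and working with its moments.

Cheng, Su and Berry [1] obtained square-root laws for clinical trials with binary responses, and Stallard et al. [9] extended them to other outcome models. As we recall it, the formula of [1] for a trial against a known treatment has the form of $s_0$, with the known success rate in place of $\rho_t$. We therefore claim no novelty for the form of the constant. In that problem the decision is made against a given standard. Here a shared budget sets the cutoff, and the cutoff moves with $s$. Our contribution is a short argument for this budgeted policy, together with the correction of (1).

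Kawato and Sakaguchi [8] study sample sizes for two-stage experiments without a prior. Coey and Hung [3] study selection of a top fraction with an estimated prior. Their regret is quadratic in the estimation error for the reason given in Section 3.1: few units are misplaced, and each costs little.

## 6 Conclusion and future work

In this paper, we viewed the greedy policy as an oracle with a random threshold. For a continuum of equal-sized sites whose density is continuous and positive at the threshold, this gives an exact loss identity and the asymptotically optimal sample size. Two questions lie outside our theorem.

- How many sites does a finite collection need before the continuum formula is accurate?
- How should the samples be divided when site sizes differ widely?

## References

[1] Y. Cheng, F. Su, and D. A. Berry. Choosing sample size for a clinical trial using decision analysis. *Biometrika*, 90(4), 2003.

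[2] J. Cho and A. Ntoulas. Effective change detection using sampling. In *Proc. of VLDB conf.*, 2002.

[3] D. Coey and K. Hung. Empirical Bayes selection for value maximization. arXiv:2210.03905, 2022.

[4] D. Guthrie and M. V. Johns. Bayes acceptance sampling procedures for large lots. *Ann. Math. Statist.*, 30(4), 1959.

[5] A. Hald. Bayesian single sampling attribute plans for continuous prior distributions. *Technometrics*, 10(4), 1968.

[6] A. Hald. *Statistical Theory of Sampling Inspection by Attributes*. Academic Press, 1981.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[8] K. Kawato and S. Sakaguchi. How much to experiment? Admissible sample sizes in test-and-roll experiments. arXiv:2605.02414, 2026.

[9] N. Stallard, F. Miller, S. Day, S. W. Hee, J. Madan, S. Zohar, and M. Posch. Determination of the optimal sample size for a clinical trial accounting for the population size. *Biometrical Journal*, 59(4), 2017.

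## A Proof of the theorem

We use two standard facts.

- The $j$th smallest of $s$ independent uniform variables on $[0,1]$ has mean $m=j/(s+1)$ and variance $m(1-m)/(s+2)$.
- A binomial variable with $s$ trials deviates from its mean by at least $d$, in a given direction, with probability at most $e^{-2d^2/s}$ [7].

**Theorem 1** *Let $0<r<1$, and let $f$ be continuous and positive at $\rho_t$. As $N\to\infty$, we have $s^*/s_0\to1$. If $s/s_0\to c\in(0,\infty)$, then $\Lambda(s)=(c+1/c+o(1))\sqrt{abN}$.* □

**Proof** Write $t=\rho_t$ and

$$L(u)=\int_t^u(x-t)f(x)\,dx.$$

The assumptions give $0<t<1$, $a>0$, $b>0$, and $L(u)>0$ for $u\ne t$.

*Step 1: The random threshold.* Give the sampled pages independent uniform labels on $[0,1]$, independent of $\rho$. Declare a page changed when its label is at most $\rho$. This produces the binomial count $X$. Sort the labels as $U_1\le\dots\le U_s$, and put $U_0=0$ and $U_{s+1}=1$. Almost surely, $X\ge j$ exactly when $U_j\le\rho$. So the greedy policy downloads a site exactly when $\rho\ge T$, where $T=U_K$ is independent of $\rho$.

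*Step 2: The exact loss.* Charge $t$ for every fetched page. Both policies fetch $Nr$ pages per site, so the charge does not alter the loss. Let $g=\int_t^1(x-t)f(x)\,dx$. Net of the charge, the oracle earns $Ng$. The greedy policy earns $s(\bar\rho-t)=s(g-a)$ from its samples and

$$(N-s)\,\mathrm E\!\int_T^1(x-t)f(x)\,dx=(N-s)\bigl(g-\mathrm EL(T)\bigr)$$

from its downloads. Subtracting, we obtain

$$\Lambda(s)=as+(N-s)\,\mathrm EL(T).\tag{3}$$

*Step 3: The minimum.* If $s\to\infty$ and $s=O(\sqrt N)$, Lemma 1 below gives $s\,\mathrm EL(T)\to b$. Hence

$$\Lambda(s)=(1+o(1))\Bigl(\frac s{s_0}+\frac{s_0}s\Bigr)\sqrt{abN}.\tag{4}$$

This proves the second claim. Taking $s=\lceil s_0\rceil$ also shows that $\Lambda(s^*)\le(2+o(1))\sqrt{abN}$.

By (3), $as^*\le\Lambda(s^*)$, so $s^*=O(\sqrt N)$. For a fixed $s$, (3) gives $\Lambda(s)\ge(N-s)\min_j\mathrm EL(U_j)$, which grows linearly in $N$, so $s^*\to\infty$. Thus (4) applies to $s^*$ and yields $s^*/s_0+s_0/s^*\le2+o(1)$. This forces $s^*/s_0\to1$. ■

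**Lemma 1** *Under the assumptions of Theorem 1, if $s\to\infty$ and $s=O(\sqrt N)$, then $s\,\mathrm EL(T)\to b$.* □

**Proof** Let $F$ be the distribution function of $\rho$, and put $Y=F(T)-F(t)$. The download probability is $1-\mathrm EF(T)=q$, so the budget fixes the mean of $Y$:

$$\mathrm EY=r-q=\frac{s(1-r)}{N-s}=O(1/s).\tag{5}$$

We first locate $T$. Since $\mathrm E(X/s-\rho)^2\le1/(4s)$, the variable $X/s$ converges in distribution to $\rho$. Also $q\to r$, and $F$ is strictly increasing near $t$. Therefore (2) implies $k/s\to t$.

Put $\varepsilon=|k/s-t|+s^{-1/4}$, which tends to 0. If $T>t+\varepsilon$, at most $k$ labels lie below $t+\varepsilon$. If $T<t-\varepsilon$, at least $k$ labels lie below $t-\varepsilon$. Either event is a binomial deviation of at least $s^{3/4}$, so

$$\Pr\{|T-t|>\varepsilon\}\le2e^{-2\sqrt s}=o(1/s).\tag{6}$$

By continuity of $f$ at $t$, uniformly for $u,v\in[t-\varepsilon,t+\varepsilon]$,

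$$F(u)-F(v)=(1+o(1))f(t)(u-v),\qquad L(u)=(1+o(1))\frac{(F(u)-F(t))^2}{2f(t)}.\tag{7}$$

The second estimate holds because both sides are $(1+o(1))f(t)(u-t)^2/2$. All these functions are bounded on $[0,1]$. By (6), we may therefore use (7) inside expectations at an additive cost of $o(1/s)$.

Given $K$, the threshold $T$ has mean $m=K/(s+1)\to t$ and variance $m(1-m)/(s+2)$. The two possible values of $m$ differ by only $1/(s+1)$, so

$$s\operatorname{Var}T\to t(1-t).$$

A variance is half the mean squared difference of two independent copies. Hence the first estimate in (7) gives $s\operatorname{Var}Y\to f(t)^2\,t(1-t)$. By (5), $s\,\mathrm EY^2$ has the same limit. The second estimate in (7) now gives

$$s\,\mathrm EL(T)\to\frac{f(t)^2\,t(1-t)}{2f(t)}=b.\qquad\blacksquare$$

**Remark (sampling without replacement)** Theorem 1 also holds if a site has exactly $\lfloor N\rho\rfloor$ changed pages and we sample without replacement. Label the pages $1/N,2/N,\dots,1$, with the changed pages first. Step 1 then applies to the sampled labels, and the rest needs three adjustments.

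- A site yields $X$ changes if skipped and $\lfloor N\rho\rfloor$ if downloaded, in place of $s\rho$ and $N\rho$. Since $\mathrm E(X-s\rho)^2=O(1+s)$, identity (3) gains an error $O(1+\sqrt s)$. We still get $s^*=O(\sqrt N)$, and in that range the error is $o(\sqrt N)$.
- In Lemma 1, Hoeffding's bound remains valid without replacement [7], and the expected label counts move by at most $s/N$. For $1\le j\le s$, the mean and variance of $U_j$ are multiplied by $(N+1)/N$ and $(N+1)(N-s)/N^2$, which both tend to 1.
- For fixed $s$, the labels converge in distribution to independent uniform variables. So $\min_j\mathrm EL(U_j)$ stays bounded away from zero as $N\to\infty$, as Step 3 requires.
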